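\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Du}{D_{\mathrm{u}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ot}{\mathbin{\widehat{\otimes}}}

\begin{document}
\title{Nonlinear ICA without invertible mixing or a noise model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonlinear independent component analysis (ICA) explains when latent sources can be learned from input data $x$ together with complementary data $u$. Its guarantees usually require an injective mixing function and at most additive noise. More general noise has been handled by assuming three conditionally independent measurements. We study a single measurement $x=f(s,\xi)$, where neither $f$ nor the law of the noise $\xi$ has a prescribed form. First, for sources in a polynomial exponential family of any even degree, we prove that the source distribution and the entire channel $p(x|s)$ are identifiable up to permutation, scale and shift. Gaussian sources have one further ambiguity, a constant offset of the variances. The channel only has to satisfy a finite rank condition. This holds for every injective channel, and for a generic nonlinear mixture of any number of sources into one sensor. A generic scalar $u$ suffices. Next, we prove uniqueness of the decomposition into sources when the source families are themselves unknown. Finally, we determine the role of the dimensionality of $u$ for $n$ Gaussian sources. If competing models may have vanishing conditional variances, dimension $n+1$ is necessary and generically sufficient. All three results come from the linear differential equations that the density ratio inherits from the sources, which no channel can destroy.
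\end{abstract}

\section{Introduction}

A basic aim of unsupervised representation learning is to find the independent factors behind observed data. Nonlinear ICA makes this aim precise through the model $x=f(s)$. Independence of the sources $s_1,\dots,s_n$ does not identify this model \citep{hp99}. Conditional independence given complementary data $u$ does, provided that $u$ changes the source distribution enough \citep{hm16,hst19,khe20}.

\citet{st22} placed nonlinear ICA, maximization of mutual information and nonlinear subspace estimation on the common ground of the density ratio $p(x,u)/\{p(x)p(u)\}$. They enlarged the model to $x=f(s,\xi)$ with nuisance variables $\xi$, and studied contamination by outliers. They also proposed that the dimensionality $\Du$ of $u$ governs source recovery, on the basis of sufficient conditions that require $\Du\geq 2n$ or $\Du\geq n$. Their function $f$ is invertible, so the sources are still a deterministic function of the input.

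Real measurements rarely have this property. Objects occlude each other, sensors saturate and quantize, neurons emit random counts, and sources outnumber sensors. The natural model is an unknown \emph{channel}, that is, a Markov kernel $K(\mathrm{d}x|s)$. The usual proofs cannot start in this setting, because they differentiate a map between true and estimated sources and no such map exists. We ask whether the density ratio identifies the model nevertheless.

Our answer is based on differentiating in the parameters of the sources. The channel acts linearly on the source distribution and does not depend on these parameters. Hence every linear differential equation in the parameters passes from the sources to the observations. For instance, Gaussian sources with means $\mu_i$ and variances $v_i$ give
\begin{equation}\label{heat}
 \partial_{v_i}\,p(x|\mu,v)=\tfrac12\,\partial_{\mu_i}^2\,p(x|\mu,v),\qquad i=1,\dots,n,
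\end{equation}
for every channel. Such equations are known as an obstacle to estimating finite mixtures \citep{hn16}. We show that they determine the sources, as long as the channel creates no additional equations. We call such a channel \emph{faithful}.

This leads to three theorems. Theorem~\ref{th:poly} identifies both the sources and the channel for polynomial exponential families, including the Gaussian prior of the identifiable variational autoencoder. Theorem~\ref{th:general} identifies the decomposition into sources for a broad class of unknown families. Theorem~\ref{th:dim} establishes the threshold $\Du=n+1$ for Gaussian sources. To our knowledge, these are the first identifiability results for nonlinear ICA from a single measurement with both non-injective nonparametric mixing and unrestricted noise. Compared with the noise-free theory, they need infinitely many values of $u$ and a condition on the source families. Proposition~\ref{pr:limits} shows that neither requirement can simply be dropped.

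Section~\ref{sec:back} sets up the problem and reviews earlier work. Section~\ref{sec:main} states and discusses the three theorems, and Section~\ref{sec:limits} gives the counterexamples. All proofs are in the appendices.

\section{Problem formulation and background}\label{sec:back}

We first define models with an unknown channel, and then describe how noise and non-invertibility have been treated so far.

\subsection{Problem formulation}

The complementary data range over an open set $\U\subset\R^{\Du}$. Sources and input data take values in standard Borel spaces. A \emph{model} $\M$ has three parts.
\begin{itemize}
\item \emph{Source families} $p_i(s_i|\theta_i)$, $i=1,\dots,n$. The parameter $\theta_i$ ranges over a connected open set $\Theta_i\subset\R^{d_i}$ with $d_i\geq1$. The map $\theta_i\mapsto p_i(\cdot|\theta_i)\in L^1$ is real-analytic, and its first-order partial derivatives are linearly independent everywhere. Minimal exponential families have these properties. We put $\Theta=\prod_i\Theta_i$ and $p_\theta(s)=\prod_ip_i(s_i|\theta_i)$.
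\item A continuous \emph{modulation} $\lambda=(\lambda_1,\dots,\lambda_n):\U\to\Theta$, with $p(s|u)=p_{\lambda(u)}(s)$.
\item A \emph{channel} $K(\mathrm{d}x|s)$. Equivalently, $x=f(s,\xi)$ for a measurable $f$ and a noise variable $\xi$ independent of $(s,u)$.
\end{itemize}
The law of $x$ given $u$ is
\begin{equation}\label{model}
 Q_u=F(\lambda(u)),\qquad F(\theta):=Kp_\theta=\int K(\cdot|s)\,p_\theta(s)\,\mathrm{d}s .
\end{equation}
Given $p(x)$, the family $(Q_u)$ carries the same information as the density ratio estimated by contrastive learning. Two models $\M$ and $\M'$ are \emph{equivalent} if $Q_u=Q'_u$ for all $u\in\U$. Primes always refer to the competing model.

With noise, the value of $s$ cannot be read off from $x$. The objects to identify are $p(s|u)$ and $K$, which determine the posterior $p(s|x,u)$. One can always add sources that the channel ignores, so we compare $\M$ with models that are no larger.

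\subsection{Nonlinear ICA with noise or non-invertible mixing}

For invertible noise-free mixing, \citet{hst19} recover the sources from $2n+1$ sufficiently different values of $u$. \citet{khe20} allow an injective $f$ followed by additive noise of known law. \citet{hal21} allow unknown additive noise by exploiting dependence across time or space, and they keep $f$ injective. \citet{kiv22} treat piecewise affine maps under weakened forms of injectivity. For non-invertible mixing of time series, \citet{che24} assume that the sources are a function of a window of observations. Linear mixtures with more sources than sensors are treated by \citet{ek04} and \citet{ws24}.

The closest work on general noise is that of \citet{zhe25}, which builds on \citet{hs08}. It splits $x$ into three blocks that are conditionally independent given $s$, and requires the channel to one of the blocks to be injective. \citet{sah26} identifies exponential-family recognition models up to an affine map, also from at least three conditionally independent observations. We assume no conditional independence within $x$, and $x$ may be a scalar.

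\section{Three results on source recovery through an unknown channel}\label{sec:main}

We introduce two conditions used throughout, and then state the theorems. Table~\ref{tab} compares their assumptions.

\begin{table}[t]
\centering\small
\caption{Assumptions and conclusions of the three theorems.}\label{tab}
\begin{tabular}{l|c|c|c}
\hline
 & Theorem~\ref{th:poly} & Theorem~\ref{th:general} & Theorem~\ref{th:dim}\\ \hline
Sources & polynomial, degree $d$ & rigid, irreducible & Gaussian\\
Modulation & free, $\Du\geq1$ & free, $\Du\geq1$ & analytic, $\Du\geq n+1$\\
True channel & $d$-faithful & faithful & finite rank condition\\
Competing channel & arbitrary & faithful & arbitrary\\
Identified & $p(s|u)$ and $K$ & decomposition into sources & $p(s|u)$\\ \hline
\end{tabular}
\end{table}

\subsection{Faithful channels and free modulations}

Let $E_r(\theta)=\mathrm{span}\{\partial_\theta^\alpha p_\theta:|\alpha|\leq r\}$, a finite-dimensional space. We call $K$ \emph{$r$-faithful} if it is one-to-one on $E_r(\theta)$ at some $\theta$ where $\dim E_r(\theta)$ is maximal. This says that a minor of the matrix $[\partial^\alpha F(\theta)(A)]_{\alpha,A}$, with $A$ ranging over events, is nonzero. The same then holds at all $\theta$ outside the zero set of a nonzero analytic function. We call $K$ \emph{faithful} if it is $r$-faithful for every $r$.

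For exponential families, $r$-faithfulness has a simple meaning. At some $\theta$, if $q(s)$ is a polynomial of degree at most $r$ in the sufficient statistics and $\mathbb{E}_\theta[q(s)|x]=0$, then $q(s)=0$. Some condition of this kind is needed to exclude channels that ignore a source, or that reveal only the sum of two Gaussian sources.

We call $\lambda$ \emph{free} if it maps no nonempty open subset of $\U$ into a real-analytic submanifold of $\Theta$ of positive codimension. Every submersion is free. Both conditions hold in many other cases.

\begin{proposition}\label{pr:generic}
\begin{enumerate}
\item[(a)] Call a channel injective if it is one-to-one on finite signed measures. An injective channel is faithful, and applying it after an $r$-faithful channel preserves $r$-faithfulness. The following channels are injective: $x=f(s,\xi)$ with $f$ one-to-one; addition of noise whose characteristic function is nonzero on a dense set; independent Poisson counts whose vector of rates is a one-to-one function of the input; and replacement by an independent outlier with any probability $\epsilon<1$.
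\item[(b)] Suppose that $p_\theta$ is a Lebesgue density on $\R^n$. The single sensor $x=f(s)\in\R$ is $r$-faithful for all $f$ in a dense open subset of $C^\infty(\R^n,\R)$. Hence it is faithful for a residual set of $f$.
\item[(c)] An $r$-faithful channel remains $r$-faithful after a suitable quantization to finitely many values.
\item[(d)] For every $\Du\geq1$, the free modulations form a residual subset of $C^\infty(\U,\Theta)$.
\end{enumerate}
\end{proposition}

Here $C^\infty$ has the topology of locally uniform convergence of all derivatives. Freeness allows us to continue the equality $Q_u=Q'_u$ to an open set of parameters.

\begin{lemma}\label{le:cont}
Let $\M$ and $\M'$ be equivalent, with $\lambda$ free and $K$ $1$-faithful. Then $\dim\Theta'\geq\dim\Theta$. Suppose that equality holds. Then every nonempty open subset of $\U$ contains a nonempty open set $\U^\circ$ for which there are an open box $\Theta^\circ\supset\lambda(\U^\circ)$ and an analytic diffeomorphism $\Phi$ from $\Theta^\circ$ onto an open subset of $\Theta'$ with
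\begin{equation}\label{Phi}
 F=F'\circ\Phi\ \text{ on }\Theta^\circ,\qquad \lambda'=\Phi\circ\lambda\ \text{ on }\U^\circ .
\end{equation}
\end{lemma}

Appendix~\ref{app:generic} proves both statements. It remains to find out which maps $\Phi$ can occur.

\subsection{Recovery of the sources and the channel}

Fix an even integer $d\geq2$, and consider the families
\begin{equation}\label{poly}
 p_i(s_i|\theta_i)\propto\exp\Big(\sum_{m=1}^d\theta_{im}s_i^m\Big),\qquad s_i\in\R,\quad\Theta_i=\{\theta_{id}<0\}.
\end{equation}
As $d$ grows, they approximate any density in $L^1$. Unknown elementwise transformations of such sources are also covered, since they can be absorbed in $K$. For $d=2$ we use the means $\mu$ and variances $v$ as parameters. For $\beta\in[0,\infty)^n$, let $KG_\beta$ denote the channel that adds $N(0,\mathrm{diag}\,\beta)$ noise and then applies $K$.

\begin{theorem}\label{th:poly}
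Let $\M$ satisfy the following assumptions.
\begin{enumerate}
\item[(A1)] There are $n$ sources of the form \eqref{poly}.
\item[(A2)] The modulation $\lambda$ is free.
\item[(A3)] The channel $K$ is $d$-faithful.
\end{enumerate}
Let $\M'$ be an equivalent model with $n'\leq n$ sources of the form \eqref{poly}, with any modulation and any channel. Then $n'=n$. Every nonempty open subset of $\U$ contains a nonempty open set $\U^\circ$ such that the following holds after permuting, rescaling and shifting the sources of $\M'$.
\begin{enumerate}
\item[(i)] If $d\geq4$, then $\lambda'=\lambda$ on $\U^\circ$, and $K'(\cdot|s)=K(\cdot|s)$ for almost every $s\in\R^n$.
\item[(ii)] If $d=2$, then $\mu'=\mu$ and $v'=v+b$ on $\U^\circ$ for a constant $b\in\R^n$. Moreover $KG_{b^-}=K'G_{b^+}$ almost everywhere, where $b^\pm$ are the positive and negative parts of $b$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:poly} for the proof. The conclusion about the channel is global. In case (i), if $F$ is one-to-one, then also $\lambda'=\lambda$ on all of $\U$. The offset in (ii) is unavoidable, because Gaussian noise can be moved between a Gaussian source and the channel. It is the analogue of the exception found by \citet{rei50} for linear errors-in-variables models.

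By Proposition~\ref{pr:generic}, the theorem applies generically with $x\in\R$ and $u\in\R$. Thus for $d\geq4$ the joint law of two scalars determines the number of sources and a nonparametric mixing function $f:\R^n\to\R$. Unknown additive noise, Poisson sampling or outliers in $x$ as in Proposition~\ref{pr:generic}(a) only change the channel that is identified. They cause no bias in the identified source distribution, for any contamination ratio below one.

\subsection{Recovery when the source families are unknown}

We now let the two models use different and unknown families. Fix a source family and a parameter value $\theta_i$. Consider the Taylor series of the functions
\[
 z\mapsto\int g(s_i)\,p_i(s_i|\theta_i+z)\,\mathrm{d}s_i,\qquad g\text{ bounded and measurable}.
\]
Let $V_i\subset\R[[z]]$ be their closure, namely the formal power series that agree with one of them to each finite order. Equivalently, $V_i$ consists of the series that obey all linear relations among the derivatives of $p_i$ at $\theta_i$. For spaces of series in disjoint variables, $V\ot W$ denotes the closed span of the products.

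We call the family \emph{rigid} if, at every $\theta_i$, the only series $\varphi$ with $\varphi V_i\subset V_i$ are the constants. We call it \emph{irreducible} if at no $\theta_i$ are there formal coordinates $(a,b)$, both of positive dimension, such that $V_i=V_A\ot V_B$ with closed subspaces $V_A\subset\R[[a]]$ and $V_B\subset\R[[b]]$ containing $1$. Rigidity says that the family satisfies enough differential equations. Irreducibility prevents two sources from being listed as one.

\begin{proposition}\label{pr:examples}
The following source families are rigid and irreducible.
\begin{enumerate}
\item[(a)] Mixtures of finitely many linearly independent densities, parametrized by the weights. The component densities are arbitrary, and categorical sources are included.
\item[(b)] One-parameter families whose densities span a finite-dimensional space.
\item[(c)] Minimal exponential families on an interval, with any positive base density and at least two sufficient statistics, all of them rational functions.
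\end{enumerate}
\end{proposition}

To express recovery in terms of representations of $x$, let $\mathcal{H}_i$ be the set of bounded features $h(x)$ whose mean $\mathbb{E}_\theta[h(x)]$ depends on $\theta_i$ only.

\begin{theorem}\label{th:general}
Let $\M$ and $\M'$ be equivalent, and assume the following.
\begin{enumerate}
\item[(B1)] The source families of $\M$ are rigid and irreducible.
\item[(B2)] The modulation $\lambda$ is free, and $\dim\Theta'\leq\dim\Theta$.
\item[(B3)] Both channels are faithful.
\end{enumerate}
Then $\dim\Theta'=\dim\Theta$. For each map $\Phi$ in Lemma~\ref{le:cont}, there is a partition of $\{1,\dots,n\}$ into nonempty groups $I_1,\dots,I_{n'}$ such that $\Phi_j$ depends only on $(\theta_i)_{i\in I_j}$. In particular, $n'\leq n$.

If $n'=n$, or if the families of $\M'$ are irreducible, then $I_j=\{\pi(j)\}$ for a permutation $\pi$. In that case $\lambda'_j=\Phi_j\circ\lambda_{\pi(j)}$ on $\U^\circ$ with invertible $\Phi_j$, and $\mathcal{H}'_j=\mathcal{H}_{\pi(j)}$.
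\end{theorem}

Appendix~\ref{app:general} proves the theorem and the proposition. The inequality in (B2) is automatic when $\lambda'$ is also free, by Lemma~\ref{le:cont}.

For exponential families with one-to-one sufficient statistics, completeness shows that $h\in\mathcal{H}_i$ exactly when $\mathbb{E}[h(x)|s]$ is a function of $s_i$ alone. If in addition $x=f(s)$ is invertible, $\mathcal{H}_i$ consists of the bounded functions of $s_i$. The conclusion is then the familiar recovery up to a permutation and elementwise functions. For a non-injective channel, $\mathcal{H}_i$ may be small, and the content of the theorem is the form of $\Phi$.

The proof shows that two product decompositions have a common refinement, a theme studied by \citet{cjt64} and, for analytic germs, by \citet{hm90}. We take six copies of the model and permute one factor among the copies. Partial permutations of copies also appear in tests of product structure \citep{hm13}.

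\subsection{The dimensionality of complementary data}

For small $\Du$, the preceding theorems rely on analytic continuation. This has two costs. An analytic modulation is never free when $\Du<\dim\Theta$. Also, the competing sources may not degenerate to functions of $u$, although the offset $b$ shows that small conditional variances are a natural part of the problem. We now remove both restrictions for Gaussian sources.

Let $\U$ be connected. A \emph{Gaussian model} consists of any channel and the sources
\[
 s|u\sim N(\mu(u),\mathrm{diag}\,v(u)),
\]
where $\mu$ and $v$ are analytic and $v_i\geq0$.

\begin{theorem}\label{th:dim}
There is an integer $r_n$, depending only on $n$, with the following property. Let $\M$ be a Gaussian model with $n$ sources and positive variances.
\begin{enumerate}
\item[(i)] Let $\Du\geq n+1$, and suppose that the following assumptions hold at a single point $u_1$.
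\begin{enumerate}
\item[(C1)] For each $i$, the gradients of $v_1,\dots,v_n,\mu_i$ are linearly independent.
\item[(C2)] The functions $1,\mu_1,\dots,\mu_n,\mu_1^2,\dots,\mu_n^2$ are linearly independent on every neighbourhood of $u_1$ in the level set $\{v=v(u_1)\}$.
\item[(C3)] No nonzero polynomial $q$ of degree at most $r_n$ has $\mathbb{E}[q(s)|x,u_1]=0$.
\end{enumerate}
Then every equivalent Gaussian model with $n'\leq n$ sources has $n'=n$. After permuting, rescaling and shifting its sources, $\mu'=\mu$ and $v'=v+b$ on all of $\U$, for a constant $b$.
\item[(ii)] Let $\Du\leq n$, and let $h:\U\to\R^n$ be any one-to-one analytic map. Then there is an equivalent Gaussian model with $\mu'=h$ and $v'=0$. On any compact subset of $\U$, models with $\mu'=h$ and positive variances approximate $Q_u$ uniformly and arbitrarily well in total variation.
\end{enumerate}
\end{theorem}

The proof occupies Appendix~\ref{app:dim}. Assumptions (C1--2) hold, for example, when the variances are $n$ coordinates of $u$ and $\mu_i=t^{3^i}$ for a further coordinate $t>0$. They follow from the nonvanishing of some minors and a Wronskian, so they are generic as soon as $\Du\geq n+1$. Assumption (C3) holds for injective channels and, by the proof of Proposition~\ref{pr:generic}(b), for a generic single sensor.

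When $n+1\leq\Du<2n$, the equations \eqref{heat} cannot be used directly, since the means and variances cannot be moved separately. The proof finds an equation of high order in $u$ by counting dimensions, and reads the model from its two leading terms. Part (i) identifies the source distribution. If $(\mu,v)$ has rank $2n$ somewhere, the completeness argument in Appendix~\ref{app:poly} also gives $KG_{b^-}=K'G_{b^+}$.

The theorem gives a precise sense in which the proposal of \citet{st22} is correct. Without noise, a scalar $u$ can suffice \citep{hst19}. With an unknown channel and $\Du\leq n$, any coordinates on $\U$ can pose as sources, and one more dimension rules this out. The exact alternatives in (ii) have zero variances, so they do not conflict with Theorem~\ref{th:poly}.

\section{Limits of identifiability}\label{sec:limits}

The next proposition shows why we use infinitely many values of $u$, and why Theorem~\ref{th:general} needs a condition such as rigidity.

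\begin{proposition}\label{pr:limits}
\begin{enumerate}
\item[(a)] Suppose that $u$ takes finitely many values, and that the laws $Q_u$ have bounded likelihood ratios with respect to each other. Then they are also generated by a single Gaussian source with unit variance and any sufficiently separated means.
\item[(b)] Let $p_i(s_i|\theta_i)\propto e^{\theta_iT_i(s_i)}p_i(s_i|0)$, where $T_i$ is a bounded scalar statistic whose law has infinite support. Let $K$ be any channel, and let $y=(y_1,\dots,y_n)$ be any analytic coordinate system centred at a point $\theta_0\in\Theta$. There are a source family $p'$ of positive smooth densities on $[0,1]$ and a channel $K'$ such that
\[
 Kp_\theta=K'\prod_ip'(\cdot|y_i(\theta))\qquad\text{for $\theta$ near $\theta_0$}.
\]
If $K$ is faithful, so is $K'$.
\end{enumerate}
\end{proposition}

The constructions are in Appendix~\ref{app:limits}. Part (a) applies to the sources \eqref{poly} observed through any quantized channel, including a $d$-faithful one. Part (b) concerns one scalar modulation per source, as in Assumption (B$'$1) of \citet{st22}. It contrasts with Proposition~\ref{pr:examples}(b), where scalar modulations suffice because the family spans a finite-dimensional space.

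\section{Conclusion}

Nonlinear ICA can be identifiable with no invertibility, no noise model and no repeated measurements. The differential equations of the source families survive the channel and determine the decomposition into sources. For polynomial exponential families they determine the channel too. Our results concern population distributions and use derivatives of the density ratio. We have not proved rates of estimation, and recovering the channel is an ill-posed inverse problem. Families whose relations also involve finite shifts of the parameters, such as the gamma family, are not covered.

\appendix

\section{Proofs of Proposition~\ref{pr:generic} and Lemma~\ref{le:cont}}\label{app:generic}

\subsection{Proof of Proposition~\ref{pr:generic}}

(a) The first assertions follow from the definitions. A one-to-one measurable $f$ has a measurable inverse on its image, so $m$ can be recovered from the image of $m\otimes P_\xi$. Additive noise multiplies the Fourier transform of $m$, which is continuous, by a function that is nonzero on a dense set. The generating function of Poisson counts gives the Laplace transform of the measure of the rates on an open set. Finally, let $\delta$ be the law of the outliers and $\bar m$ the total signed mass of $m$. If $(1-\epsilon)m+\epsilon\bar m\delta=0$, taking total masses gives $\bar m=0$, and then $m=0$.

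(b) Let $\phi_1,\dots,\phi_k$ be a basis of $E_r(\theta)$ at a point of maximal dimension. There is a finite measurable partition of $\R^n$ such that the integrals over its cells separate the elements of $E_r(\theta)$. Let $g$ take distinct real values on the cells. The functions $t\mapsto\int e^{\mathrm{i}tg}\phi_b$ are then linearly independent. So we can choose $t_1,\dots,t_k$ such that
\[
 \Delta(f):=\det\Big[\int e^{\mathrm{i}t_af(s)}\phi_b(s)\,\mathrm{d}s\Big]_{a,b}
\]
is nonzero at $f=g$. Any $f$ with $\Delta(f)\neq0$ is $r$-faithful.

The functional $\Delta$ is continuous under convergence in the finite measure $\sum_b|\phi_b|\,\mathrm{d}s$. Hence $\{\Delta\neq0\}$ is open in $C^\infty$. Given a smooth $f$, choose a smooth compactly supported $h$ such that $f+h$ is close enough to $g$ in measure to have $\Delta(f+h)\neq0$. The entire function $\epsilon\mapsto\Delta(f+\epsilon h)$ is not identically zero, so it is nonzero for all small $\epsilon\neq0$. This proves density.

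(c) Use the partition generated by the events in a nonzero minor.

(d) In this paragraph, subscripts denote scalar coordinates. Suppose that $\lambda$ is not free. Then on some closed ball $B\subset\U$ we have $\lambda_j=G(\lambda_{-j})$ for some $j$. Here $G$ is holomorphic and bounded by an integer $N$ on a polydisc $\Pi$, and $\lambda_{-j}(B)$ lies in the concentric closed polydisc of half the radius. We may take $B$ and $\Pi$ with rational centres and radii.

For each of the countably many choices of $(B,j,\Pi,N)$, the set of such $\lambda$ is closed by Montel's theorem. It has empty interior. Indeed, approximate $\lambda$ by a map that is polynomial on $B$, and add to its $j$-th coordinate a small bump supported in the interior of $B$. That coordinate is no longer analytic in $B$, whereas $G(\lambda_{-j})$ would be. \qed

\subsection{Proof of Lemma~\ref{le:cont}}

We use the following observation. Let $\gamma$ be a continuous map from an open set $W$ to a connected analytic manifold $N$. Suppose that a nonzero analytic function $h$ vanishes on $\gamma(W)$. Then $\gamma$ maps some nonempty open subset of $W$ into a connected analytic hypersurface of $N$. To see this, take a point of $\gamma(W)$ where the order of vanishing $m$ of $h$ is smallest. In a chart, some derivative of $h$ of order $m-1$ has nonzero gradient at that point. It vanishes at all nearby points of $\gamma(W)$.

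Now let $W\subset\U$ be open and nonempty, and put $\gamma=(\lambda,\lambda')$. The first derivatives of $p_\theta$ are linearly independent, as one sees by taking marginals. By $1$-faithfulness, $\mathrm{d}F$ is injective outside the zero set of a nonzero analytic function. By the observation and freeness, we may shrink $W$ so that $\mathrm{d}F$ is injective on $\lambda(W)$.

Among the connected analytic submanifolds of $\Theta\times\Theta'$ that contain the image of a nonempty open subset of $W$, choose $N$ of least dimension. Replace $W$ by that subset. For each event $A$, the function $F(\theta)(A)-F'(\theta')(A)$ vanishes on $\gamma(W)$. By minimality and the observation, it vanishes on $N$.

The same argument, applied to minors in a chart, shows that the projection $N\to\Theta$ attains its maximal rank at some point $\gamma(u_0)$. Near that point its image is an analytic submanifold, which contains $\lambda(u)$ for $u$ near $u_0$. By freeness, the projection is a submersion there. Take a local analytic section $\theta\mapsto(\theta,\Phi(\theta))$ through $\gamma(u_0)$. Then $F=F'\circ\Phi$. So $\mathrm{d}\Phi$ is injective and $\dim\Theta'\geq\dim\Theta$.

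If equality holds, $\Phi$ is a local diffeomorphism and $F'$ is one-to-one near $\lambda'(u_0)$. Since $F'(\lambda'(u))=F'(\Phi(\lambda(u)))$, continuity gives $\lambda'=\Phi\circ\lambda$ near $u_0$. \qed

\section{Proof of Theorem~\ref{th:poly}}\label{app:poly}

Lemma~\ref{le:cont} gives $n'=n$ and a map $\Phi$ satisfying \eqref{Phi}. By analyticity, it suffices to determine $\Phi$ on a small box where $K$ is one-to-one on $E_d(\theta)$. We use $\vartheta=\Phi(\theta)$ as coordinates on this box. If a linear differential operator $L$ of order at most $d$ annihilates $p'_\vartheta$, then $K(Lp_\theta)=LF=LF'=0$. Therefore it also annihilates $p_\theta$.

We will use completeness \citep[Theorem~2.12]{bro86}: a function of the sufficient statistic that has mean zero on an open set of natural parameters vanishes almost everywhere.

\paragraph{The case $d\geq4$.}
Write $\partial_{jm}=\partial/\partial\vartheta_{jm}$, and let $Z'(\vartheta)$ be the partition function of $p'_\vartheta$. The operators $\partial_{jm}-\partial_{j1}^m$ annihilate $Z'p'_\vartheta$, and hence also $e^S:=Z'p_\theta$. With $X_j=\partial_{j1}S$, this reads
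\begin{equation}\label{bell}
 \partial_{jm}S=(\partial_{j1}+X_j)^m1,\qquad m=1,\dots,d.
\end{equation}
The right side is $X_j^m$ plus products of fewer than $m$ factors, each of which is $X_j$ or a derivative of it. As a function of $s$, $S$ is a sum of univariate polynomials of degree at most $d$. The polynomial $X_j$ is nonconstant, because $\partial\theta/\partial\vartheta$ is invertible.

Take $m=d$ at a point where the degree of $X_j$ is largest. The right side of \eqref{bell} has degree $d\deg X_j$, and the left side has degree at most $d$. So $X_j$ has degree one everywhere. The left side has no mixed monomials. After shrinking the box, it follows that
\[
 X_j=a_j(\vartheta)s_{\pi(j)}+b_j(\vartheta),\qquad a_j\neq0 .
\]
Equality of mixed partial derivatives gives
\begin{equation}\label{mixed}
 \partial_{lm}X_j=\partial_{j1}\big[(\partial_{l1}+X_l)^m1\big].
\end{equation}
Take $m=d$. The left side has degree at most one, so the coefficient of $s_{\pi(l)}^d$ gives $\partial_{j1}a_l=0$ for all $j,l$. The bracket is then $X_l^d$ plus terms of degree at most $d-2$. As $d-1\geq2$, the coefficient of $s_{\pi(l)}^{d-1}$ gives $\partial_{j1}b_l=0$. Now \eqref{mixed} vanishes for all $m$, so $X=(X_1,\dots,X_n)$ does not depend on $\vartheta$.

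Integrating \eqref{bell} gives $S=\sum_{j,m}\vartheta_{jm}X_j^m+c(s)$. The map $\pi$ is onto, since otherwise some $\theta_i$ would be constant. Thus $p_\theta(s)=e^{c(s)}p'_\vartheta(X(s))$. Both densities integrate to one for an open set of $\vartheta$. Completeness gives $e^{c}=|\prod_ja_j|$, so $p'_{\Phi(\theta)}$ is the law of $X(s)$ under $p_\theta$.

After applying $X^{-1}$ to the sources of $\M'$, the map $\Phi$ is the identity. For each event $A$, the function $K(A|s)-K'(A|s)$ then has mean zero on $\Theta^\circ$, and so vanishes almost everywhere. Using a countable generating algebra of events gives (i).

\paragraph{The case $d=2$.}
Use $(\mu',v')$ as coordinates. The operators $\partial_{v'_j}-\frac12\partial_{\mu'_j}^2$ annihilate $p_\theta$. Hence they annihilate its moment generating function $e^S$, where $S=\sum_i(k_i\mu_i+\frac12k_i^2v_i)$. That is,
\[
 2\,\partial_{v'_j}S=(\partial_{\mu'_j}S)^2+\partial_{\mu'_j}^2S .
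\]
The terms of degree four in $k$ show that $v$ does not depend on $\mu'$. Hence $\partial\mu/\partial\mu'$ is invertible. After relabelling, the terms of degree two give $\partial\mu_i/\partial\mu'_j=c_j\delta_{ij}$ and $\partial v_i/\partial v'_j=c_j^2\delta_{ij}$ with $c_j\neq0$. Thus $c_j$ does not depend on $\mu'$. The terms of degree one now give $\partial\mu/\partial v'=0$, so $c_j$ is constant.

After rescaling and shifting, $\mu'=\mu$ and $v'=v+b$. The channels $KG_{b^-}$ and $K'G_{b^+}$ have the same output on $N(\mu,\mathrm{diag}(v-b^-))$ for an open set of $(\mu,v)$. Here $v-b^-=\min(v,v')>0$, so completeness gives (ii). \qed

\section{Proofs of Theorem~\ref{th:general} and Proposition~\ref{pr:examples}}\label{app:general}

We need two lemmas, which are proved after the main argument.

\begin{lemma}\label{le:power}
Let $V=V_1\ot\cdots\ot V_N$, where each $V_j\subset\R[[z_j]]$ is the space of a rigid source family at some parameter value. Let $\Psi$ be a formal diffeomorphism that fixes $0$ and preserves $V$. Then some positive power of $\mathrm{d}\Psi(0)$ is block diagonal with respect to $z_1,\dots,z_N$.
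\end{lemma}

\begin{lemma}\label{le:commute}
Let $P$ and $Q$ be idempotent real matrices, and put
\[
 M(\zeta)=(I+(\zeta-1)P)(I+(\zeta^{-1}-1)Q).
\]
If $M(-1)$ and $M(e^{\mathrm{i}\pi/3})$ have finite order, then $PQ=QP$.
\end{lemma}

\subsection{Main proof}

Lemma~\ref{le:cont} gives $\dim\Theta'=\dim\Theta$ and the maps $\Phi$. Call $\theta\in\Theta^\circ$ good if $K$ and $K'$ are one-to-one on $E_r(\theta)$ and $E'_r(\Phi(\theta))$, respectively, for all $r$. Almost every $\theta$ is good.

At a good point, a linear combination of derivatives annihilates $p$ if and only if it annihilates $F$. The same holds for $p'$ and $F'$. By linear duality at each finite order, the closed span of the Taylor series of the functions $F(\cdot)(A)$ is therefore
\begin{equation}\label{two}
 V:=V_1\ot\cdots\ot V_n=\{H\circ\Phi:H\in V'_1\ot\cdots\ot V'_{n'}\}.
\end{equation}
Here we used that products of bounded functions of the individual sources separate $L^1$.

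Fix $i$ and $j$. On the tangent space at $\theta$, let $P$ be the coordinate projection onto the $\theta_i$-directions. Let $Q=Q_j(\theta)$ be the coordinate projection onto the $\theta'_j$-directions, transported by $\mathrm{d}\Phi^{-1}$.

\paragraph{The projections commute.}
Let $\theta$ be good, and consider six copies of the parameter space near $(\theta,\dots,\theta)$. Let $\sigma$ shift the six $\theta_i$-coordinates cyclically and fix the other unprimed coordinates. Let $\sigma'$ do the same for the $\theta'_j$-coordinates in the primed system. Both maps fix the base point. By \eqref{two}, both preserve the sixfold product of $V$.

Let $C$ be the cyclic shift on $\R^6$. The differential of $\sigma\circ\sigma'^{-1}$ is
\[
 M=\big(P\otimes C+(I-P)\otimes I\big)\big(Q\otimes C^{-1}+(I-Q)\otimes I\big).
\]
By Lemma~\ref{le:power}, some power $M^m$ with $m\geq1$ is block diagonal with respect to the six copies. It commutes with $I\otimes C$, so $M^m=B\otimes I$ for some $B$. On the eigenspace of $I\otimes C$ for a sixth root of unity $\zeta$, the matrix $M$ acts as $M(\zeta)$. Therefore $M(\zeta)^m=B=M(1)^m=I$. Lemma~\ref{le:commute} gives $PQ=QP$. By continuity this holds on all of $\Theta^\circ$.

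\paragraph{No source is split.}
The matrices $QP$ and $(I-Q)P$ are continuous idempotents on the connected set $\Theta^\circ$. They have constant ranks $a$ and $b$, with $a+b=d_i$. Let $\Sigma$ be the slice through a good point along which only $\theta_i$ varies. On $\Sigma$, the maps $\Phi_j$ and $\Phi_{-j}=(\Phi_l)_{l\neq j}$ have constant ranks $a$ and $b$. Locally their images are analytic submanifolds $\Sigma_1$ and $\Sigma_2$. By counting dimensions, $\Phi(\Sigma)$ is open in $\Sigma_1\times\Sigma_2$.

Restrict \eqref{two} to $\Sigma$ and take closures. This gives $V_i=V_A\ot V_B$ in coordinates on $\Sigma_1$ and $\Sigma_2$. Irreducibility forces $a=0$ or $b=0$. Since $\sum_jQ_j=I$, for each $i$ exactly one $j$ has $Q_jP=P$, and all others have $Q_jP=0$. This defines the groups $I_j$. They are nonempty because $\Phi$ is a diffeomorphism.

Restricting \eqref{two} to a $\theta'_j$-slice identifies $V'_j$ with the product of the $V_i$, $i\in I_j$. So the groups are singletons if the primed families are irreducible, and clearly also if $n'=n$. In that case, \eqref{Phi} shows that $\mathbb{E}_\theta[h(x)]$ depends only on $\theta_{\pi(j)}$ on $\Theta^\circ$ exactly when the primed mean depends only on $\theta'_j$ on $\Phi(\Theta^\circ)$. Analyticity and connectedness extend both properties to the whole parameter spaces. Hence $\mathcal{H}'_j=\mathcal{H}_{\pi(j)}$. \qed

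\subsection{Proof of Lemma~\ref{le:power}}

First let $X$ be a formal vector field with $XV\subset V$. Fix $i\neq j$. Expand each series in the variables other than $z_j$, and let $W_j$ be the set of series all of whose coefficients lie in $V_j$. Then $V\subset W_j$, and $W_j$ is stable under multiplication by series in the other variables. For $G\in V_i$ and $H\in V_j$,
\[
 H\cdot XG=X(GH)-G\cdot XH\in W_j .
\]
So every coefficient of $XG$ multiplies $V_j$ into itself. By rigidity, $XG$ does not depend on $z_j$. The density $p_i$ and its first derivatives are linearly independent, so $V_i$ contains a system of formal coordinates for $z_i$. Hence the $z_i$-components of $X$ depend only on $z_i$. In particular, the linear part of $X$ is block diagonal.

Let $\mathfrak m$ be the maximal ideal of $\R[[z]]$. Let $\mathcal G_r$ be the group of automorphisms of the algebra $\R[[z]]/\mathfrak m^{r+1}$ that preserve the image of $V$. Its Lie algebra $\mathfrak g_r$ consists of the truncated vector fields that vanish at $0$ and preserve this image. Truncation maps $\mathfrak g_{r+1}$ into $\mathfrak g_r$.

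For each $k$, the images of $\mathfrak g_r$ in the finite-dimensional space $\mathfrak g_k$ stabilize as $r\to\infty$. Each stable image maps onto the preceding one. Thus, for large $r$, the linear part of every element of $\mathfrak g_r$ is the linear part of a formal vector field that preserves $V$ to all orders. Since $V$ is closed, the first paragraph applies. So the identity component of $\mathcal G_r$ has block diagonal linear parts.

A real algebraic set has finitely many connected components \citep{whi57}. Hence some positive power of the truncation of $\Psi$ lies in the identity component of $\mathcal G_r$. \qed

\subsection{Proof of Lemma~\ref{le:commute}}

Put $R=(P-Q)^2$. For $|\zeta|=1$, direct expansion gives
\[
 M(\zeta)+M(\zeta)^{-1}=2I-|1-\zeta|^2R .
\]
Let $\rho$ be an eigenvalue of $R$. By hypothesis, $2-\rho$ and $2-4\rho$ each have the form $\omega+\omega^{-1}$ for a root of unity $\omega$. The first fact shows that $\rho$ is an algebraic integer. The second shows that all its conjugates lie in $[0,1]$. So $\rho(1-\rho)$ is an algebraic integer with all conjugates in $[0,\frac14]$. Its norm must be zero, and $\rho\in\{0,1\}$.

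The displayed identity now shows that the eigenvalues of $M(-1)$ are $\pm1$. As it has finite order, $M(-1)^2=I$. Thus the involutions $I-2P$ and $I-2Q$ commute. \qed

\subsection{Proof of Proposition~\ref{pr:examples}}

We drop the index $i$. The multipliers of $V$, meaning the series $\varphi$ with $\varphi V\subset V$, form a closed algebra contained in $V$.

In cases (a) and (b), $V$ is finite-dimensional. The powers of a nonconstant series are linearly independent, so the family is rigid. Irreducibility is trivial in (b). In (a), $V$ consists of the affine functions and has dimension $1+\dim\Theta$. A splitting into $a$ and $b$ coordinates would give dimension at least $(1+a)(1+b)>1+\dim\Theta$.

In case (c), let $T=(T_1,\dots,T_k)$ be the statistics, and let $\Gamma\subset\R^k$ be the Zariski closure of their range. It is an irreducible curve. It is not a line, by minimality and $k\geq2$. Multiplying $V$ by the partition function gives the closed span $V_0$ of the series $e^{z\cdot T(s)}$. Equivalently, $V_0$ consists of the series $H$ with $(q(\partial)H)(0)=0$ for all polynomials $q$ vanishing on $\Gamma$. These polynomials form an ideal, so $V_0$ is stable under differentiation. By the product rule, so is the algebra of multipliers, which is the same for $V$ and $V_0$.

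\paragraph{Rigidity.}
Suppose that $\varphi$ is a nonconstant multiplier. Let $\Lambda\neq0$ be the span of the differentials at $0$ of $\varphi$ and all its derivatives. All these series depend only on the linear forms in $\Lambda$. By the formal inverse function theorem, the closed algebra that they generate contains those forms. So some nonzero form $w\cdot z$ is a multiplier.

Then $(w\cdot z)^me^{z\cdot T(s)}\in V_0$ for all $m$. This means that $((w\cdot\nabla)^mq)(T(s))=0$ for every $q$ vanishing on $\Gamma$. Hence $\Gamma$ contains the line $T(s)+\R w$, a contradiction.

\paragraph{Irreducibility.}
Suppose that $V=V_A\ot V_B$. We first show that $V_A$ is infinite-dimensional. Otherwise, take a formal curve $z(t)$ in $\{b=0\}$ with $\dot z(0)\neq0$. The series $e^{z(t)\cdot T(s)}$ span a finite-dimensional space, so they satisfy a common nonzero linear differential equation in $t$ over $\R((t))$. By minimality, $\dot z(t)\cdot T(s)$ is a nonconstant rational function of $s$. It has a pole of some order $o\geq1$ at a point of $\mathbb C\cup\{\infty\}$, and its $t$-derivatives have poles of order at most $o$ there. So $e^{-z\cdot T}\partial_t^me^{z\cdot T}$ has a pole of order exactly $mo$. This rules out the differential equation.

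The span of the lowest-order forms of elements of $V_0$ is stable under differentiation. This property is unchanged under multiplication by a unit and under a change of coordinates. It passes from $V$ to $V_A$ by setting $b=0$. Being infinite-dimensional, $V_A$ therefore has elements of every order of vanishing, and so does $V_B$. The image of $V$ modulo $\mathfrak m^{r+1}$ then has dimension at least $(r+1)(r+2)/2$. But this dimension equals $\dim\mathrm{span}\{T^\alpha:|\alpha|\leq r\}$, which is $O(r)$ by passing to a common denominator. This is a contradiction. \qed

\section{Proof of Theorem~\ref{th:dim}}\label{app:dim}

\subsection{Sufficiency}

Let
\[
 S(k,u)=\sum_{i=1}^n\big(k_i\mu_i(u)+\tfrac12k_i^2v_i(u)\big)
\]
be the cumulant generating function of the sources, and define $S'(k',u)$ likewise. For a linear differential operator $L$ in $u$, put $L[S]=e^{-S}Le^S$. At each point $u$, this is a polynomial in $k$. The integer $r$ below is chosen large enough for the counts in Steps 2 and 3, which involve only $n$. We set $r_n=2r$.

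By (C1), we can choose analytic coordinates $(v,t)$, with $t\in\R^{\Du-n}$, on a box around $u_1$. After shrinking the box, there is an open ball $\Omega$ of directions $w$ such that $T=w\cdot\nabla_t$ satisfies
\[
 a_i:=T\mu_i\neq0\qquad\text{for all $i$, throughout the box}.
\]
We may also assume that (C3) holds throughout the box. By continuity of a Gram determinant, we may assume that the functions in (C2) are independent on each level set of $v$ in the box. By analyticity, they are then independent on each nonempty open part of such a level set. These properties survive any further shrinking. We write $\partial_i=\partial/\partial v_i$.

\paragraph{Step 1: Transfer of relations.}
Shrink the box so that the linear map $L\mapsto L[S'](u)$, on operators of order at most $r$, has constant rank. We claim that at each point of the box, and for each such $L$,
\begin{equation}\label{transfer}
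 L[S']=0\quad\Longrightarrow\quad L[S]=0 .
\end{equation}
By constancy of the rank, $L$ extends to an operator with smooth coefficients that annihilates $e^{S'}$ on a ball $B$. Let $P'_u$ be the law of the primed sources. Fourier inversion shows that $L$ annihilates $u\mapsto\int g\,\mathrm{d}P'_u$ for every smooth compactly supported $g$.

Such functions $g$ approximate $K'(A|\cdot)$ in $L^1$ of the finite measure $\int_BP'_u\,\mathrm{d}u$. So $LQ_u(A)=0$ in the sense of distributions. It also holds pointwise, because the unprimed model shows that $Q_u(A)$ is smooth. Finally, $Lp(s|u)=q(s)p(s|u)$ for a polynomial $q$ of degree at most $2r$. Assumption (C3) gives $q=0$, which proves \eqref{transfer}.

We will also use the linear form $\ell(k)=\sum_ia_ik_i$. It has $2^n$ distinct images under sign changes of the $k_i$. So it has degree $2^n$ over the field $\R(k_1^2,\dots,k_n^2)$, and it generates $\R(k)$ over this field.

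\paragraph{Step 2: $v'$ is a function of $v$.}
Fix $w\in\Omega$, and work on an $(n+1)$-dimensional slice $\{(v,t_0+\tau w)\}$. Take a point near which the restriction of $v'$ to the slice has constant rank. Its differential has a nonzero kernel, since $n'\leq n$. Each vector in the kernel extends to a local vector field $Y$ on the slice with $Yv'=0$.

Suppose that $Yv_i\neq0$ at the point for some $i$, say $i=1$. Consider the operators
\[
 L=Y^mT^b\partial_2^{\alpha_2}\cdots\partial_n^{\alpha_n},\qquad b<2^n,\quad m+2b+2|\alpha|\leq r .
\]
Their number is $(2+o(1))r^n/n!$ as $r\to\infty$. The form of highest degree in $L[S]$ is
\[
 \Big(\tfrac12\sum_i(Yv_i)k_i^2\Big)^m\ell(k)^b\prod_{i\geq2}(k_i^2/2)^{\alpha_i}.
\]
The $n$ quadratic forms appearing here are algebraically independent, and $b<2^n$. So these forms are linearly independent, and so are the $L[S]$. By \eqref{transfer}, the $L[S']$ are linearly independent too.

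However, $Yv'=0$ implies $\deg L[S']\leq r$. The $L[S']$ thus lie in a space of dimension at most $\binom{r+n}{n}=(1+o(1))r^n/n!$. For large $r$ this is a contradiction.

So on a dense subset of each slice the kernel is exactly $\R T$. It follows that $n'=n$ and $Tv'=0$. Since $w\in\Omega$ is arbitrary, $v'$ is a function of $v$ alone. Its Jacobian is invertible somewhere, and we shrink the box so that it is invertible everywhere.

\paragraph{Step 3: The leading term.}
Fix a point and a direction $w$. Identify a polynomial in $(\eta_1,\dots,\eta_n,\tau)$ with the same polynomial in the commuting operators $(\partial_1,\dots,\partial_n,T)$. Give $\eta_i$ weight two and $\tau$ weight one. If $L$ has weight $N$ and leading part $\sigma$, then $L[S]$ and $L[S']$ have degree at most $N$. Their parts of degree $N$ are $\sigma(\eta(k),\ell(k))$ and $\sigma(\eta'(k'),\ell'(k'))$, where
\[
 \eta_i(k)=\tfrac12k_i^2,\qquad \eta'_i(k')=\tfrac12\sum_j(\partial_iv'_j)k_j'^2,\qquad \ell'(k')=\sum_j(T\mu'_j)k'_j .
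\]
Let $P(\eta,\tau)$ be the monic minimal polynomial of $\ell$ over $\R(\eta(k))$. Define $P'$ likewise from $\ell'$ and $\eta'(k')$. Both have coefficients in $\R[\eta]$, and $P$ has degree $2^n$ in $\tau$.

There are $(1+2^{-n}+o(1))r^n/n!$ monomials of weight at most $r$ and of degree at most $2^n$ in $\tau$. For large $r$ this exceeds $\binom{r+n}{n}$. So some nonzero combination $L$ of them has $L[S']=0$, and then $L[S]=0$ by \eqref{transfer}. Its leading part $\sigma$ is divisible by both $P$ and $P'$. Comparing degrees in $\tau$, and using that $P$ is irreducible, we get
\begin{equation}\label{simple}
 \sigma=g(\eta)P(\eta,\tau)\ \text{ with }g\neq0,\qquad P'=P .
\end{equation}

Thus $\ell'$ also has degree $2^n$, and there is a field isomorphism $\R(k')\to\R(k)$ taking $\eta'$ to $\eta$ and $\ell'$ to $\ell$. The square of the image of $k'_j$ is a nonzero linear combination of the $k_i^2$. So this image is a linear form whose square has no mixed terms. After relabelling the primed sources, it is $k_j/c_j$ for a real $c_j\neq0$. Substitution gives
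\[
 \partial_iv'_j=c_j^2\delta_{ij},\qquad T\mu'_j=c_j\,T\mu_j .
\]
The relabelling is determined by the Jacobian of $v'$, so it is the same throughout the box and for all $w$. The first identity shows that $c_j^2$ is a function of $v_j$ alone. The second shows that $c_j$ is continuous in the point and in $w$. Consequently,
\begin{equation}\label{form}
 \mu'_j=c_j(v_j)\mu_j+\psi_j(v)
\end{equation}
for analytic functions $c_j$ and $\psi_j$.

\paragraph{Step 4: The next term.}
Keep the point, the direction and the operator $L$ of Step 3. Let $N$ be the weight of $L$, and let $\sigma_1$ be its part of weight $N-1$. Write $S_1=\sum_jk_j\mu_j$. The part of $L[S]$ of degree $N-1$ is
\begin{equation}\label{sub}
 \sigma_1+\sum_i\sigma_{\eta_i}\,\partial_iS_1+\tfrac12\sigma_{\tau\tau}\,T^2S_1 ,
\end{equation}
where $\sigma_1$ and the partial derivatives of $\sigma$ are evaluated at $(\eta(k),\ell(k))$. To check this, expand each derivative of $e^S$ as a sum of products of derivatives of $S$. A factor $\partial_iS_1$ or $T^2S$ has degree one less than its weight. Every other derivative of $S$ of order two or more has degree at least two less than its weight.

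The same formula holds for $S'$. Substitute $k'_j=k_j/c_j$, with $c_j$ evaluated at the fixed point. By Step 3 and \eqref{form}, the values of $\eta$, $\ell$ and $T^2S_1$ agree for the two models. Both versions of \eqref{sub} vanish, so their difference gives
\[
 \sum_{i,j}\sigma_{\eta_i}B_{ij}k_j=0,\qquad
 B_{ij}:=\frac{\partial_i\mu'_j}{c_j}-\partial_i\mu_j=\frac{\partial_i\psi_j+\delta_{ij}\dot c_j\mu_j}{c_j}.
\]
A dot denotes the derivative of a function of one variable.

Differentiating $\sigma(\eta(k),\ell(k))=0$ gives $k_i\sigma_{\eta_i}=-a_i\sigma_\tau$. By \eqref{simple}, $\ell$ is a simple root of $\sigma$, so $\sigma_\tau(\eta(k),\ell(k))$ is a nonzero polynomial. Therefore
\[
 \sum_{i,j}a_iB_{ij}\,\frac{k_j}{k_i}=0\qquad\text{identically in }k .
\]
It follows that $B_{ij}=0$ for $i\neq j$, so $\psi_j$ depends only on $v_j$. It also follows that $\sum_ia_iB_{ii}=0$, which says
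\[
 T\sum_i\frac{\frac12\dot c_i\mu_i^2+\dot\psi_i\mu_i}{c_i}=0 .
\]
This holds at every point of the box and for every $w\in\Omega$. So the sum is constant on each level set of $v$, where its coefficients are constant too. By (C2), $\dot c_i=\dot\psi_i=0$.

Hence $\mu'_i=c_i\mu_i+\psi_i$ and $v'_i=c_i^2v_i+\text{const}$ on the box, with constant $c_i$ and $\psi_i$. By analyticity these identities hold on $\U$. This proves (i).

\subsection{Necessity}

For the exact alternative, put $K'(\cdot|s')=Q_{h^{-1}(s')}$ on the Borel set $h(\U)$, and define $K'$ arbitrarily elsewhere.

For the approximation on a compact set $C\subset\U$, choose measurably a point $u(s')\in C$ that minimizes $\|h(u)-s'\|$, and put $K'(\cdot|s')=Q_{u(s')}$. The map $h(u)\mapsto Q_u$ is uniformly continuous on $h(C)$ in total variation. For $u\in C$ we have $\|h(u(s'))-h(u)\|\leq2\|s'-h(u)\|$. So the output of $K'$ on $N(h(u),\epsilon I)$ tends to $Q_u$ as $\epsilon\to0$, uniformly on $C$. \qed

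\section{Proof of Proposition~\ref{pr:limits}}\label{app:limits}

(a) Let $P'_u$ be the Gaussian laws, and let $A_u$ be the set of points closest to the mean of $P'_u$, with ties broken arbitrarily. The stochastic matrix $M_{uw}=P'_u(A_w)$ tends to the identity as the means separate. For $s'\in A_u$, put $K'(\cdot|s')=\sum_w(M^{-1})_{uw}Q_w$. This measure has mass one. It is nonnegative when $M$ is close to the identity, because the likelihood ratios are bounded. By construction, $K'P'_u=Q_u$.

(b) Write $Q_0=F(\theta_0)$. The density of $F(\theta)$ with respect to $Q_0$ is $\mathbb{E}_{\theta_0}[p_\theta(s)/p_{\theta_0}(s)\,|\,x]$. Since the $T_i$ are bounded, this is an analytic function of $y$ with values in $L^\infty(Q_0)$. It equals $1+\sum_{\alpha\neq0}c_\alpha(x)y^\alpha$ near $0$, where $|c_\alpha|\leq C^{|\alpha|}$ and $\int c_\alpha\,\mathrm{d}Q_0=0$.

Let $g_0=1$ and $g_m(s)=\sqrt2\cos(\pi ms)$ for $m\geq1$. These functions are orthonormal on $[0,1]$. For $\delta>0$ and $|y_i|<\delta/3$, define
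\[
 p'(s'_i|y_i)=\sum_{m\geq0}(y_i/\delta)^mg_m(s'_i),\qquad
 K'(\mathrm{d}x|s')=\Big(1+\sum_{\alpha\neq0}c_\alpha(x)\,\delta^{|\alpha|}\prod_ig_{\alpha_i}(s'_i)\Big)Q_0(\mathrm{d}x).
\]
The first formula defines a source family of positive smooth densities. For small $\delta$, the second defines a channel. Orthonormality gives the required identity.

All derivatives of $p_\theta$ are linearly independent, because each $T_i$ has infinite support. If $K$ is faithful, all derivatives of $F$ are therefore independent at almost every point. They are the images under $K'$ of the corresponding derivatives of the new source density, so $K'$ is faithful. \qed

\end{document}
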